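# A Short Proof of the LD-Sketch Guarantees, with a Corrected Space Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

LD-Sketch, due to Huang and Lee, detects heavy hitters and heavy changers by keeping an expandable array of counters in every bucket of a sketch. We give a short proof of its local detection guarantees for streams of positive values and 2-universal hashing. The proof follows the weight that the arrays discard, and its only probabilistic input is the expected weight that collides with a key. It establishes all the published accuracy claims, and the published time bounds when the arrays are stored in dictionaries and search trees. The published space bound is false for skewed streams. We prove it for the original algorithm under a second-moment condition that the original proof takes for granted, and for all streams after a change to one rule of the algorithm. Distributed guarantees follow when items are split evenly and worker loads are balanced.

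## 1. Introduction

A traffic monitor must find the flows that are large (heavy hitters) and those whose size shifts sharply (heavy changers) without counting every flow. LD-Sketch [6] does so by hashing keys into buckets, each of which runs a Misra–Gries summary [8] that grows with the bucket's load. The main result of [6], Theorems 1 and 2 there, says that no heavy key is missed, that false positives stay close to the threshold, and that space and time are small. Two features complicate its analysis:

- *Changing capacity.* Weight that enters an array at one size may be discarded at another, so the usual Misra–Gries bound does not apply directly.
- *Quadratic growth.* The size of an array is quadratic in its load, so a single large key can make it very long.

We handle both by accounting for discarded weight. Our contributions are as follows.

- We derive the accuracy claims for both kinds of heavy keys from one deterministic lemma and one use of Markov's inequality. The algorithm and its parameters are unchanged.
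- The same lemma gives the published update and detection times on every stream, for an implementation that uses dictionaries and search trees.
- We show that the published space bound cannot hold as stated. We prove it under the unstated hypothesis of [6], and without that hypothesis for a *clipped* expansion rule. The clipped rule thus meets every claim of the two theorems, with the same proof.

Section 2 fixes the model, and Section 3 presents the algorithm and the main theorem. Section 4 treats distributed detection, and Section 5 gives the counterexample. Section 6 discusses earlier work, and Section 7 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

An epoch is a sequence of items $(x,v)$, with key $x\in[n]$ and value $v>0$, chosen independently of the hash functions. Let $S(x)$ be the sum of the values of $x$, and let $U$ bound $\sum_x S(x)$ in each epoch. For two adjacent epochs, marked by superscripts, let $D(x)=|S^1(x)-S^2(x)|$.

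The *size* of $x$ means $S(x)$ in heavy hitter detection and $D(x)$ in heavy changer detection. A key is *heavy* if its size is at least a threshold $\phi$. As in [6], put $H=U/\phi$ for heavy hitters and $H=2U/\phi$ for heavy changers, and fix $\epsilon\in(0,1]$.

A sketch has $r$ rows of $w$ buckets. The rows use independent hash functions $f_1,\dots,f_r$, which both epochs share. We assume only that $\Pr\{f_i(x)=f_i(y)\}\le 1/w$ for $x\ne y$. In a given row, let $W(x)$ be the total sum of the *other* keys in the bucket of $x$. By linearity of expectation,

$$E[W(x)]\le U/w. \tag{1}$$

A key or a number occupies one word. Arithmetic and hashing take constant time, and a dictionary takes linear space and expected constant time per operation.

## 3. Local Detection

### 3.1. Data Structure

Let $T=\epsilon\phi$ for heavy hitters and $T=\epsilon\phi/2$ for heavy changers. Each bucket holds an array $A$ of positive counters, a capacity $l$, the received weight $V$, the discarded weight $L$, and an error term $e$. Initially $A$ is empty, $l=1$, and $V=L=e=0$. We write $A[x]=0$ when $x$ is not stored.

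**Algorithm 1.** To process $(x,v)$, do the following in bucket $f_i(x)$ of every row $i$.

1. Add $v$ to $V$ and to $A[x]$. If $A$ has at most $l$ keys, stop.
2. Otherwise $A$ *overflows* with $m=l+1\ge2$ keys. Let $a$ be its smallest counter, and let $k=\lfloor R/T\rfloor$, with $R$ as defined below.
3. If $m<(k+1)(k+2)$, *expand*: set $l=(k+1)(k+2)-1$.
4. Otherwise *cancel* the amount $a$: subtract it from all $m$ counters, remove those that reach zero, add $a$ to $e$, and add $ma$ to $L$.

We consider two expansion rules:

$$\text{published: } R=V,\qquad\qquad \text{clipped: } R=L+m\min(a,T).$$

With the published rule this is Algorithm 1 of [6], after correcting its Line 19, which assigns to $l$ the value meant for $A[x]$. In that case $L$ serves only the analysis.

### 3.2. Heavy Key Detection

The bucket of $x$ supplies the estimates $S^{low}(x)=A[x]$ and $S^{up}(x)=A[x]+e$. The *score* of $x$ in a row is $S^{up}(x)$ for heavy hitters, and

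$$\max\{S^{up,1}(x)-S^{low,2}(x),\ S^{up,2}(x)-S^{low,1}(x)\}$$

for heavy changers. A key is reported if its score is at least $\phi$ in every row.

The procedure in [6] examines only keys stored in buckets with $V\ge\phi$, which gives the same output. Indeed, a score of at least $\phi$ requires $A[x]+e\ge\phi$ in some epoch. Then $x$ is stored, because $e<T\le\phi$ by Lemma 1 below, and $V\ge A[x]+L\ge A[x]+e\ge\phi$.

### 3.3. Analysis

The three lemmas hold under both expansion rules.

#### 3.3.1. Error Rates

**Lemma 1.** *Consider the bucket of $x$ at any time, with $S(x)$ the sum received so far. Put $\alpha=S(x)-S^{low}(x)$ and $\beta=S^{up}(x)-S(x)$. Then:*

*(a) $\alpha,\beta\ge0$, $\ \alpha+\beta=e$, and $\alpha+2\beta\le W(x)$;*

*(b) $e\le T-\dfrac{T^2}{L+2T}<T$.*

**Lemma 2.** *Let $\Delta$ be the score of a key in one row minus its size. Then $0\le\Delta<\epsilon\phi$. Moreover, $E[\Delta]\le U/(2w)$ for heavy hitters and $E[\Delta]\le 2U/w$ for heavy changers.*

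#### 3.3.2. Complexities

Let $z(x)=S(x)$ under the published rule and $z(x)=\min(S(x),2T)$ under the clipped rule. Put $F=\sum_x z(x)^2$, taking the larger value if there are two epochs.

**Lemma 3.** *If $w\ge2U/T$, the sketch can be implemented with expected space $O(r(w+F/T^2))$, expected time $O(r)$ for each update, and expected detection time $O(rw)$.*

### 3.4. Parameter Selection

We use the parameters of [6], rounded up. Note that $U/T=H/\epsilon$ in both tasks.

**Theorem 1.** *Let $\phi\le U$, $0<\delta\le1/2$ and $r=\lceil\log_2(1/\delta)\rceil$. Take $w=\lceil2H/\epsilon\rceil$ for heavy hitters and $w=\lceil6H/\epsilon\rceil$ for heavy changers. Under either expansion rule, with the implementation of Lemma 3, the following hold for every stream.*

1. *Every heavy key is reported.*
2. *No key of size at most $(1-\epsilon)\phi$ is reported.*
3. *A key of size at most $(1-\epsilon/2)\phi$ is reported with probability at most $\delta$.*
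4. *The expected update time is $O(\log\frac1\delta)$, and the expected detection time is $O(\frac H\epsilon\log\frac1\delta)$.*

*The expected space is $O(\frac H\epsilon\log\frac1\delta)$ for every stream under the clipped rule. Under the published rule, the same bound holds whenever each epoch satisfies*

$$w\sum_x S(x)^2=O(U^2). \tag{2}$$

The proof of Lemma 8 in [6] uses $w\sum_xS(x)^2<U^2$, inferring it from $w\ll n$. That inference is invalid, and Section 5 shows that the space bound fails without some such condition.

### 3.5. Comparison with the Original Proof

The argument in [6] has seven lemmas. It bounds the lower and upper estimates separately, each conditionally on a range of colliding weight. It then selects a suitable range in each of two false positive proofs. Its complexity bounds rest on a variance calculation with fully independent hashing.

Here the inequality $\alpha+2\beta\le W(x)$ makes the ranges unnecessary, since it holds whatever the capacities are. The expansion schedule enters the accuracy proof only to show that $e<T$. Equation (1) replaces the variance calculation.

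## 4. Distributed Detection

In the distributed scheme of [6], each key is assigned to $d$ of $q$ workers. The workers use the threshold $\phi'=(1-\gamma)\phi/d$, where $0\le\gamma<1$, and a key is reported when all its $d$ workers report it.

Theorems 3 and 4 of [6] send each item to a random one of these workers. They are false as stated for weighted items. If $d\ge2$, a key whose only item has value $\phi$ reaches one worker and is always missed, yet their bound on the miss probability is below 1 when $\gamma>0$. We therefore use the even splitting proposed in Section 5.3 of [6], and we state the load assumption explicitly.

**Theorem 2.** *Suppose that each item is split into $d$ equal parts, one for each of its key's workers, and that every worker receives at most $U/q$ per epoch. Let the hash functions be independent across workers and independent of the assignment. At each worker, choose $T$ and $w$ as in Section 3 with $(U/q,\phi')$ in place of $(U,\phi)$, and take $r=\max\{1,\lceil\log_2\frac1{d\delta}\rceil\}$.*

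*Then every heavy key is reported, and no key of size at most $(1-\gamma)(1-\epsilon)\phi$ is reported. A key of size at most $(1-\gamma)(1-\epsilon/2)\phi$ is reported with probability at most $\delta$. Each worker has expected update time $O(r)$ and expected detection time $O(rw)$. Under the clipped rule, its expected space is $O(rw)$.*

## 5. Skewed Streams

Under the published rule, one large key inflates its bucket, and small keys then fill it.

**Proposition 1.** *Let $H/\epsilon\ge2$, $M=\lfloor(H/\epsilon)^2/4\rfloor$ and $n\ge2wM$. For any distribution of hash functions, there is a stream of total $U$ on which the published rule has expected total capacity at least $rM/2$.*

With the parameters of Theorem 1, the space is therefore $\Omega((H/\epsilon)^2\log\frac1\delta)$ in the worst case. Lemma 3 gives a matching upper bound, since $F\le U^2$. The proof shows that the $M$ counters of an inflated bucket are actually occupied, so the slower "controlled expansion" of [6, Section 5.2] does not avoid this cost.

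## 6. Related Work

**Counter-based techniques.** Charging a decrement to the weight it destroys is the classical argument for the Misra–Gries summary [8]. Discarded weight appears as a potential in [1, 2]. Berinde et al. [3] treat weighted updates and show that the largest keys need not contribute to the error. That principle motivates our clipped rule, as does Lemma 11 of [6] on sorted streams. Storing counters with a common offset comes from Space-Saving [7] and its equivalence with Misra–Gries [1, 2]. A single fixed-size summary with $O(H/\epsilon)$ counters also solves both detection problems, but this does not establish the guarantees of LD-Sketch itself.

**Sketch-based techniques.** Equation (1), followed by Markov's inequality and independent rows, is the Count-Min argument [4]. The work closest to ours is the analysis of MV-Sketch [9], which keeps one candidate per bucket. Its Lemmas 3 and 4 use the bounds $\beta\le W(x)/2$ and $\alpha\le W(x)$ for that structure, and ReliableSketch [10] reasons similarly about collisions. Lemma 1(a) extends this reasoning to arrays of changing size. MV-Sketch itself can miss heavy keys, so its analysis does not give Theorem 1.

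**Expandable summaries.** The telescoping series in Lemma 1(b) is due to Huang and Lee [6]. They apply it stage by stage to received weight, whereas we index it by discarded weight, which accounts for weight carried between stages. Sublime [5] also grows a Misra–Gries summary and bounds its error in terms of a size function.

## 7. Conclusions

The accuracy of LD-Sketch follows from two facts: every cancellation is paid for by other keys, and all cancellations together amount to less than $T$. The same facts give the time bounds. The published space bound needs a restriction on the stream, such as (2), and clipping the expansion rule removes that need.

## Appendix: Proofs

### Proof of Lemma 1

(a) The weight lost by $x$ is $\alpha$, so $\alpha$ is the total amount of the cancellations that involve $x$. Hence $\beta=e-\alpha$ is the total amount of the remaining ones. A cancellation takes its amount from at least one other key in the first case, and from at least two in the second. The other keys have only $W(x)$ to lose.

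(b) Suppose a cancellation raises $L$ from $L_0$ to $L_1=L_0+ma$. Then $L_1\le R$. Under the published rule this is $L_1\le V$. Under the clipped rule, $a\ge T$ would give $k\ge m$ and force an expansion, so $a<T$ and $R=L_1$.

Define
$$\rho(u)=\frac1{(\lfloor u/T\rfloor+1)(\lfloor u/T\rfloor+2)}.$$
The bucket did not expand, so $1/m\le\rho(R)\le\rho(u)$ for all $u\le L_1$. Thus $a=(L_1-L_0)/m\le\int_{L_0}^{L_1}\rho$. Summing over all cancellations,
$$e\le\int_0^L\rho\le\sum_{\kappa=0}^{\lfloor L/T\rfloor}\frac{T}{(\kappa+1)(\kappa+2)}=T-\frac{T}{\lfloor L/T\rfloor+2}\le T-\frac{T^2}{L+2T}.\qquad\square$$

### Proof of Lemma 2

For heavy hitters, $\Delta=\beta$. By Lemma 1 it is nonnegative, less than $T=\epsilon\phi$, and at most $W(x)/2$.

For heavy changers, the score is the larger of
$$S^1(x)-S^2(x)+\beta^1+\alpha^2\quad\text{and}\quad S^2(x)-S^1(x)+\beta^2+\alpha^1.$$
Hence $0\le\Delta\le e^1+e^2$. By Lemma 1, this is less than $2T=\epsilon\phi$ and at most $W^1(x)+W^2(x)$.

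In both cases, (1) gives the bound on $E[\Delta]$. $\square$

### Proof of Lemma 3

Fix a row and an epoch. By (1), $E[W(x)]\le T/2$.

*Space.* Let $Z_j$ be the sum of $z(y)$ over the keys of bucket $j$. In that bucket we always have $R\le Z_j$. This is immediate for the published rule. Under the clipped rule, a key $y$ contributes to $R$ its lost weight, which is below $T$, plus at most $\min(A[y],T)$. Together these are at most $\min(S(y),2T)$.

It follows that $l+1\le(Z_j/T+1)(Z_j/T+2)$, so the row takes space $O(w+\sum_jZ_j^2/T^2)$. Finally,
$$E\Big[\sum_jZ_j^2\Big]\le\sum_xz(x)\big(z(x)+E[W(x)]\big)\le F+UT/2\le F+wT^2.$$

*Update.* Store $B[y]=A[y]+e$ in a dictionary, so that a cancellation changes no $B[y]$ and an expansion changes only the number $l$. Leave zero counters in place. When there are $l+1$ entries, inspect a smallest one. If its counter is zero, evict it. Otherwise the array overflows, and we either expand, or cancel and evict it.

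Keep the entries with $B[y]<2T$ in a balanced search tree as well. All other entries have $A[y]>T$, so the tree yields $\min(a,T)$. This value suffices, since every cancellation has $a<T$. An update therefore needs $O(1)$ dictionary and tree operations.

If $B[x]\ge2T$ when an item of $x$ arrives, the tree is not touched. Otherwise the earlier items of $x$ sum to less than $2T$, so every earlier value of $R$ was at most $W(x)+2T$. The tree then has at most $(W(x)/T+4)^2$ entries. Its operations cost $O(\log(W(x)/T+4))=O(1+W(x)/T)$, which is $O(1)$ in expectation.

*Detection.* In row 1, append $x$ to a list when $B[x]$ first reaches $\phi$. Such a key is never evicted, because $e<\phi$. By Section 3.2, every reported key is listed in some epoch, and a listed key can be tested with $O(r)$ lookups.

It remains to count the listed keys. Lemma 1 gives $L\le W(x)+\alpha\le W(x)+T$, so a listed key satisfies
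$$S(x)\ge\phi-e\ge T-e\ge\frac{T^2}{W(x)+3T}.$$
The list thus has at most $\sum_xS(x)(W(x)+3T)/T^2$ keys. The expectation of this sum is at most $3.5\,U/T\le2w$. $\square$

### Proof of Theorem 1

Claims 1 and 2 follow from $0\le\Delta<\epsilon\phi$.

For the chosen $w$, Lemma 2 gives $E[\Delta]\le\epsilon\phi/4$ in both tasks. A key as in claim 3 is reported only if $\Delta\ge\epsilon\phi/2$ in every row. By Markov's inequality and the independence of the rows, this has probability at most $2^{-r}\le\delta$.

Since $2U/T\le w=O(H/\epsilon)$, Lemma 3 gives claim 4. It also gives the space bound once $F=O(wT^2)$. Under the clipped rule, $F\le2TU\le wT^2$. Under the published rule, (2) gives $F=O(U^2/w)=O(wT^2)$. $\square$

### Proof of Theorem 2

Each worker of a key sees exactly $1/d$ of its size. Apply the preceding proof at each worker, with $(U/q,\phi')$ in place of $(U,\phi)$. This gives the deterministic claims and the costs.

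A key of size at most $(1-\gamma)(1-\epsilon/2)\phi$ must pass $rd$ independent rows, each with probability at most $1/2$. Since $rd\ge r+d-1$ and $d\le2^{d-1}$,
$$2^{-rd}\le2^{-r}\,2^{-(d-1)}\le d\delta\cdot2^{-(d-1)}\le\delta.\qquad\square$$

### Proof of Proposition 1

Fix $2wM$ keys and choose $x_0$ uniformly among them. The stream starts with $(x_0,U/2)$. The other keys follow with one item each, sharing the remaining $U/2$ equally.

For any hash function, fewer than $wM$ of these keys lie in buckets that receive fewer than $M$ of them. So in each row, with probability at least $1/2$, the bucket of $x_0$ receives at least $M$ keys.

Every overflow of that bucket has $R\ge U/2$, and hence $(k+1)(k+2)>(U/2T)^2\ge M$. The bucket therefore makes no cancellation before it holds $M$ keys at once, at which point $l\ge M$. The expected total capacity is thus at least $rM/2$, and some fixed choice of $x_0$ attains at least this average. $\square$
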